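\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defu}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The number of blocks that remain when adjacent states are merged to make three or more random points on the $n$-probability simplex comparable in the monotone likelihood ratio order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random points on the $n$-probability simplex are very rarely comparable in the monotone likelihood ratio order, but they become comparable once enough adjacent states are merged into blocks. We determine how many blocks can be kept for any fixed number $m\geq3$ of independent uniform points. With binary logarithms, the answer for $m=3$ is $2^{(1/2+o(1))(\log\log n)^2}$ with high probability. For $m=4,5,6,7$ its order of magnitude, in probability and in expectation, is $(\log n)^{\log 6}$, $(\log n)^2$, $(\log n)^{3/2}$ and $2^{\log^*n}\log n$, respectively. For $m\geq8$ it is $\log n$.
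\end{abstract}

\section{Introduction}

Monotonicity arguments for partially observable Markov decision processes often require several probability vectors, such as the rows of an observation matrix, to be pairwise comparable in the monotone likelihood ratio (MLR) order (see \cite{Kri}). Fried \cite{F1} measured how demanding this is. Two uniform points on the $n$-probability simplex are MLR comparable with probability $\frac{2}{(n+1)!}$, against $\frac{2}{n+1}$ for first order stochastic dominance. The hazard rate order was treated in \cite{F2}, and the formula $\frac2{n+1}$ was extended to all permutation invariant densities in \cite{CCGO}.

Comparability can always be restored by merging adjacent states, at worst into a single block. We ask how many blocks can be kept, a question for which we know no earlier reference. For first order stochastic dominance the answer is linear in $n$ (Proposition \ref{fosd}). For the MLR order, the counting behind Fried's formula gives the upper bound $O(\sqrt n)$ (Remark \ref{union}). We prove a much stronger bound, and construct partitions that match it, for every fixed number $m\geq3$ of points. The case $m=2$ is not treated here.

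Let $K_{m,n}$ be the largest number of blocks for which $m$ independent uniform points become pairwise MLR comparable. Logarithms are binary, and $\log^*$ is the iterated logarithm. Theorem \ref{main} says that, with probability tending to $1$,
$$\log K_{3,n}=\tfrac12(\log\log n)^2+O(\log\log n\cdot\log\log\log n),$$
and that for fixed $m\geq4$ the order of $K_{m,n}$, in probability and in expectation, is the following function $\varphi_m(n)$:
$$
\begin{array}{c|ccccc}
m&4&5&6&7&\geq8\\ \hline
\rule{0pt}{2.6ex}\varphi_m(n)&(\log n)^{\log6}&(\log n)^2&(\log n)^{3/2}&2^{\log^*n}\log n&\log n
\end{array}
$$

The cut points of a suitable partition are, roughly, times at which every coordinate of a Brownian motion in dimension $d=m-1$ is convex. For $d\leq 6$, one such time can be replaced by a tiny cluster of such times, and this can be repeated. The possible sizes and diameters of the clusters account for the different regimes. An entropy inequality (for $d\geq3$) and a bound on returns (for $d=2$) show that no other strategy does essentially better.

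The closest results that we know are those of Angel, Balka and Peres \cite{ABP} on increasing subsequences of random walks, of Angel, Balka, M\'ath\'e and Peres \cite{ABMP} on the dimension of sets on which Brownian motion is regular, and of \cite{AB,BS} on convex chains among independent points in the plane. Proposition \ref{up2} follows the multiscale scheme of \cite{ABP}. Lemma \ref{cluster} is a version of the classical second moment argument for intersections of paths (see \cite{Law} and \cite[Chapter 9]{MP}).

We first fix notation and rewrite the question in terms of a random walk.

\section{Preliminaries}

Throughout, $m\geq3$ is fixed and $d=m-1$. Positive constants $c,C$ and implied constants depend only on $d$ and may change from line to line. We write $|\cdot|$ for the maximum norm on $\mathbb R^d$, $\one=(1,\ldots,1)$ and $x_+=\max\{x,0\}$. The number $\log^*x$ is the number of times $\log$ must be applied to $x$ to reach a value at most $1$.

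\begin{defu}
Let $\Delta^n$ be the set of probability vectors $(x_0,\ldots,x_n)$. We write $x\leq_sx'$ (\textbf{first order stochastic dominance}) if $\sum_{i\geq t}x_i\leq\sum_{i\geq t}x'_i$ for all $t$, and $x\leq_rx'$ (\textbf{MLR}) if $x'_ix_j\leq x_ix'_j$ for all $i<j$.
\end{defu}

\begin{defu}
Integer \textbf{cut points} $0=t_0<\cdots<t_k=n+1$ partition the states into $k$ \textbf{blocks} $[t_{i-1},t_i)$. Summing the coordinates of $x\in\Delta^n$ over each block gives the \textbf{merged point} in $\Delta^{k-1}$. For independent uniform $X_0,\ldots,X_d\in\Delta^n$, let $K_{m,n}$ be the largest $k$ such that, for some partition into $k$ blocks, the merged points are pairwise MLR comparable.
\end{defu}

Let $E_{i,t}$, $0\leq i\leq d$, $t\geq0$, be independent exponential variables of mean $1$. As usual, we obtain $X_i$ by normalizing $(E_{i,0},\ldots,E_{i,n})$. For an interval $I$ of integers put
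$$G_i(I)=\sum_{t\in I}E_{i,t},\qquad \rho(I)=\Big(\frac{G_i(I)}{G_{i-1}(I)}-1\Big)_{i=1}^d,\qquad S(t)=\big(G_i([0,t))-G_{i-1}([0,t))\big)_{i=1}^d.$$
Thus
\begin{equation}\label{rho}
\rho_i([s,t))=\frac{S_i(t)-S_i(s)}{G_{i-1}([s,t))}.
\end{equation}
Call a partition \textbf{admissible} if every coordinate of $\rho$ is nondecreasing along its blocks. This says exactly that $X_0\leq_r\cdots\leq_rX_d$ after merging. Note that the value of $\rho_i$ on a union of adjacent blocks is a weighted average of its values on these blocks.

\begin{rem}\label{union}
For a fixed partition, the values of $\rho_1$ on the blocks are independent, and their continuous laws depend only on the block lengths. Averaging over rearrangements of the lengths shows that the expected number of partitions into $k$ blocks along which $\rho_1$ increases is $\binom n{k-1}/k!$. For $k=n+1$ this is the MLR formula of \cite{F1}. For $k=\lceil3\sqrt n\,\rceil$ it tends to $0$.
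\end{rem}

We apply the theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} to each row $(E_{i,t})_t$ and take differences. It provides a Brownian motion $W$ in $\mathbb R^d$, with the nondegenerate covariance of $S(1)$, such that for all integers $T\geq2$ and all $x\geq0$,
\begin{equation}\label{kmt}
P\Big[\max_{t=0,\ldots,T}|S(t)-W(t)|>C\log T+x\Big]\leq Ce^{-cx}.
\end{equation}
The letter $B$ always denotes a process with the law of $W$.

\begin{defu}
For $a\geq4$ let
$$\psi_2(a)=2^{(\log a)^2/2},\quad\psi_3(a)=a^{\log3},\quad\psi_4(a)=a,\quad\psi_5(a)=\sqrt a,\quad\psi_6(a)=2^{\log^*a},$$
and $\psi_d(a)=1$ for $d\geq7$. Let $\ell(a)=\log a$ if $d=2$ and $\ell(a)=1$ if $d\geq3$.
\end{defu}

Our upper and lower bounds will agree up to factors $(2\ell)^{C\ell}$, which are constants when $d\geq3$.

\section{First order stochastic dominance}

For this order little has to be merged, and randomness plays no role.

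\begin{prop}\label{fosd}
For any $m$ points of $\Delta^n$ there is a partition into at least $1+n/m!$ blocks for which the merged points are pairwise comparable with respect to $\leq_s$.
\end{prop}
\begin{proof}
For each $1\leq t\leq n$ choose a permutation that sorts the $m$ points by their tail sums from $t$. Some permutation is chosen at least $n/m!$ times. Cut at the corresponding values of $t$.
\end{proof}

\section{Restrictions of Brownian motion}

We first bound the size of sets on which $B$ is Lipschitz. Then we construct sets of essentially the same size on which it is also convex.

\begin{defu}
Let $A=\{t_1<\cdots<t_k\}\subseteq[0,1]$. Its \textbf{gaps} are the numbers $t_{i+1}-t_i$, and its \textbf{slopes} are the vectors $(B(t_{i+1})-B(t_i))/(t_{i+1}-t_i)$. The set is \textbf{$g$-separated} if all its gaps are at least $g$, and \textbf{$\Lambda$-Lipschitz} if all its slopes have norm at most $\Lambda$. Both properties pass to subsets. The $k$ \textbf{depths} of $A$ are $a_0=0$ and $a_i=\lfloor-\log(t_{i+1}-t_i)\rfloor$ for $1\leq i<k$. Their mean is denoted by $\bar a$.
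\end{defu}

The next lemma weighs the number of ways to locate a set against the probability that it is Lipschitz. Each point may be located to its own precision $2^{-b_i}$.

\begin{lem}\label{entropy}
There is a constant $C_1$ such that for each $\Lambda\geq2$ the following holds with probability at least $1-C2^{-\Lambda}$. For every $\Lambda$-Lipschitz set of size $k\geq\Lambda$ and all integers $b_1,\ldots,b_k\geq0$, with mean $\bar b$, the quantity
$$\Phi=b_1+\sum_{i=1}^{k-1}\Big[\big(b_{i+1}-\min\{a_i,b_i\}\big)_+-\frac d2\big(\min\{2a_i,b_i,b_{i+1}\}-a_i\big)_+\Big]$$
satisfies $\Phi\geq-C_1k\log\big(\Lambda(2+\bar a+\bar b)\big)$.
\end{lem}
\begin{proof}
By the Gaussian tail bound and a union bound over dyadic intervals, with probability at least $1-C2^{-\Lambda}$ we have
\begin{equation}\label{modulus}
|B(t)-B(s)|\leq\Lambda(b+1)2^{-b/2}\quad\text{for all integers }b\geq0\text{ and all }s,t\in[0,1]\text{ with }|t-s|\leq2^{-b}.
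\end{equation}
Fix $k$, $(a_i)$ and $(b_i)$. Suppose that \eqref{modulus} holds and that $\{t_1<\cdots<t_k\}$ is $\Lambda$-Lipschitz with these depths. Round $t_i$ down to $u_i\in2^{-b_i}\mathbb Z$. There are at most $2^{b_1+1}$ possibilities for $u_1$. Given $u_i$, there are at most $4\cdot2^{(b_{i+1}-\min\{a_i,b_i\})_+}$ possibilities for $u_{i+1}$. With $e_i=\min\{b_i,b_{i+1}\}$, \eqref{modulus} gives
\begin{equation}\label{rounded}
|B(u_{i+1})-B(u_i)|\leq3\Lambda(b_i+1)2^{-\min\{2a_i,e_i\}/2}.
\end{equation}

Now fix a possible sequence $(u_i)$. If $e_i\geq a_i+2$, then $u_{i+1}$ exceeds each of $u_1,\ldots,u_i$ by at least $2^{-a_i-2}$. Given $B(u_1),\ldots,B(u_i)$, the density of $B(u_{i+1})$ is then at most $C2^{da_i/2}$. Hence the conditional probability of \eqref{rounded} is at most
$$(C\Lambda(b_i+1))^d\,2^{-\frac d2(\min\{2a_i,e_i\}-a_i)_+}.$$
If $e_i<a_i+2$, this bound exceeds $1$ and holds trivially. So the probability that \eqref{modulus} holds and a set with the given depths exists is at most $2^\Phi\prod_{i=1}^k(C\Lambda(b_i+1))^d$.

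If the asserted inequality fails and $C_1$ is large enough, then by the inequality of arithmetic and geometric means this is at most $2^{-k}\prod_{i=1}^k(a_{i-1}+2)^{-2}(b_i+2)^{-2}$. The sum of these numbers over all $(a_i)$, $(b_i)$ and $k\geq\Lambda$ is at most $2^{1-\Lambda}$.
\end{proof}

\begin{prop}\label{up3}
Let $d\geq3$, $\Lambda\geq2$ and $a\geq4$. With probability at least $1-C2^{-\Lambda}$, every $2^{-a}$-separated $\Lambda$-Lipschitz set has at most $\Lambda^C\psi_d(a)$ elements.
\end{prop}
\begin{proof}
We work on the event of Lemma \ref{entropy}. Let $f(k)$ be the least value of $\bar a$ over the $\Lambda$-Lipschitz sets of size $k$, and $f(k)=\infty$ if there is none. The gaps sum to at most $1$, so Jensen's inequality gives
\begin{equation}\label{base}
f(k)\geq\log k-3.
\end{equation}
Moreover, the $j$ smallest depths of any $\Lambda$-Lipschitz set sum to at least $jf(j)$. Indeed, keep its first point and the right endpoints of its $j-1$ longest gaps. The gaps of this subset are at least as long as those $j-1$ gaps. In what follows $j\geq\Lambda$.

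Let $d=3$, and take a set attaining $f(3j)<\infty$. Let $\mathcal I\ni0$ index its $j$ smallest depths, and let all $b_i$ equal $b=2\max_{i\in\mathcal I}a_i$. The other $2j$ depths are at least $b/2$, so $b\leq3f(3j)$. An index $i\in\mathcal I$ contributes $b-\frac52a_i$ to $\Phi$, where $i=0$ accounts for the term $b_1$. An index $i\notin\mathcal I$ contributes $-\frac12(b-a_i)_+\leq\frac12(a_i-b)$. The multiples of $b$ cancel, and
$$\Phi\leq\frac12\sum_ia_i-3\sum_{i\in\mathcal I}a_i\leq\frac{3j}2\big(f(3j)-2f(j)\big).$$
Therefore
\begin{equation}\label{rec3}
f(3j)\geq2f(j)-C\log\big(\Lambda(2+f(3j))\big).
\end{equation}

Let $d\geq4$, and take a set attaining $f(2j)<\infty$. Put $b_i=2\max\{a_{i-1},a_i\}$ for $i<2j$ and $b_{2j}=2a_{2j-1}$. Then $\Phi=\sum b_i-(1+\frac d2)\sum a_i$. Each depth is used by at most two of the $2j$ numbers $b_i$, so $\sum b_i$ is at most four times the sum of the $j$ largest depths. Thus $\sum b_i\leq8jf(2j)-4jf(j)$, and
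\begin{equation}\label{rec4}
(6-d)f(2j)\geq4f(j)-C\log\big(\Lambda(2+f(2j))\big).
\end{equation}

Let $q=3$ for $d=3$ and $q=2$ otherwise. Let $j_0=\lceil\Lambda^{C_0}\rceil$ for a large constant $C_0$, and put $x_i=f(q^ij_0)$. By \eqref{base}, $x_i\geq C_0\log\Lambda-3$ for all $i$. If a set as in the statement has at least $q^ij_0$ elements, then $x_0,\ldots,x_i\leq a$. It remains to deduce that $q^i\leq\psi_d(a)$.

For $d=3,4,5$ let $\theta=2,2,4$, respectively. Treating the case $x_{h+1}\geq\theta x_h$ separately, we get from \eqref{rec3} and \eqref{rec4} that $x_{h+1}\geq\theta x_h(1-\epsilon_h)$ for $h<i$, where $\epsilon_h=C\log(\Lambda x_h)/x_h$. For large $C_0$ this first gives $x_h\geq(3/2)^hx_0$, and then $\sum_h\epsilon_h\leq\frac12$. Hence $a\geq x_i\geq\theta^ix_0/2\geq\theta^i$, and $q^i\leq a^{\log_\theta q}=\psi_d(a)$.

For $d=6$, \eqref{rec4} gives $x_{h+1}\geq2^{2cx_h}$ with a constant $c\leq1$, once $C_0$ is large. Then $y_h=cx_h$ satisfies $y_0\geq1$ and $y_{h+1}\geq2^{y_h}$, so $i\leq\log^*a$.

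For $d\geq7$ and $i\geq1$, \eqref{rec4} gives $x_1\leq C\log(\Lambda(2+x_1))$, which is false for large $C_0$. So $i=0$.
\end{proof}

In the plane $\Phi$ is never negative, and we count returns instead. We allow a small error in the Lipschitz condition, which will be needed in Section \ref{mlr}.

\begin{prop}\label{up2}
Let $d=2$, $\Lambda\geq2$, $a\geq4$ and $\ell=\ell(a)$. With probability at least $1-C2^{-\Lambda}$, every $2^{-a}$-separated set $A\subseteq[0,1]$ such that
$$|B(t)-B(s)|\leq\Lambda\big(|t-s|+2^{-3a/4}\big)\quad\text{for all }s,t\in A$$
has at most $(\Lambda\ell)^{C\ell}\psi_2(a)$ elements.
\end{prop}
\begin{proof}
Let $J=\lfloor\log a\rfloor$ and $\alpha_j=\kappa2^j(1+1/j)$, where $\kappa\in[\frac12,2]$ is chosen so that $\alpha_J=a$. Put $r_j=2^{-\alpha_j}$, and note that $\alpha_j\leq3a/4$ for $1\leq j<J$. Let $j_1$ be a large constant. We may assume $J>j_1$, since otherwise $|A|\leq C$.

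Let $j\geq j_1$, and suppose that at a stopping time $\sigma$ the process is in a given square $Q$ of side $r_j$. We claim that it avoids $Q$ during $[\sigma+r_{j+1},\sigma+1]$ with conditional probability at least $c/j^2$. Change coordinates so that $B$ is standard, and measure Euclidean distance from $B(\sigma)$. Then $Q$ lies within distance $Cr_j$. With probability at least $c$, the distance at time $\sigma+r_{j+1}$ lies in $[\sqrt{r_{j+1}},1]$. From there it reaches $1$ before $Cr_j$ with probability at least
$$\frac{\log\big(\sqrt{r_{j+1}}/(Cr_j)\big)}{\log\big(1/(Cr_j)\big)}\geq\frac{\kappa2^j/(j(j+1))-\log C}{\alpha_j}\geq\frac c{j^2}.$$
With probability at least $c$ it then stays above $\frac12$ for one unit of time. This proves the claim.

Consequently, for a suitable constant $C_2$, the probability that $Q$ is visited at more than $C_2\Lambda j^22^j$ times of $[0,1]$ that are $r_{j+1}$-separated is at most $2^{-10\Lambda2^j}$. At most $16\Lambda^22^{8\cdot2^j}$ squares of the grid $r_j\mathbb Z^2$ meet $[-\Lambda,\Lambda]^2$. So with probability at least $1-C2^{-\Lambda}$, the path stays in $[-\Lambda,\Lambda]^2$ during $[0,1]$ and no grid square, for any $j\geq j_1$, has that many visits.

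On this event, let $N_j$ be the size of a largest $r_j$-separated subset of $A$. Every element of $A$ is within $r_j$ of that subset. For $j<J$, the elements of $A$ within $r_j$ of a given element are mapped by $B$ into a ball of radius $2\Lambda r_j$, which meets at most $C\Lambda^2$ grid squares. Hence $N_{j+1}\leq C\Lambda^3j^22^jN_j$ for $j_1\leq j<J$. Since $N_{j_1}\leq C$, we obtain $|A|=N_J\leq(\Lambda J)^{CJ}2^{J^2/2}$.
\end{proof}

We turn to the construction. The following lemma supplies the clusters.

\begin{lem}\label{cluster}
Let $q,L\geq2$ be integers and let $w_1,\ldots,w_{q-1}\in\mathbb R^d$ have norm at most $1$. Let $Z$ count the tuples $(t_1,\ldots,t_q)$ with $t_i\in[2i-2,2i-1)\cap L^{-1}\mathbb Z$ such that
$$|B(t_{i+1})-B(t_i)-w_i(t_{i+1}-t_i)|\leq L^{-1/2},\qquad1\leq i<q.$$
Put $\mu=L^{q-d(q-1)/2}$ and $\Gamma=\sum_{l=1}^L\big(\sum_{h=l}^Lh^{-d/2}\big)^{q-1}$. Then
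$$E[Z]\geq c^q\mu,\qquad E[Z^2]\leq C^q\mu\Gamma,\qquad P[Z>0]\geq c^q\mu/\Gamma.$$
\end{lem}
\begin{proof}
There are $L^q$ tuples, and all gaps lie in $[1,3]$. For a fixed tuple the $q-1$ conditions are independent, and each has probability at least $cL^{-d/2}$. This gives the first bound.

Fix two tuples $t,t'$ and put $h_i=1+L|t_i-t'_i|\in\{1,\ldots,L\}$ and $D_i=B(t'_i)-B(t_i)$. Condition on the increments of $B$ inside the windows $[2i-2,2i-1]$, which determine the $D_i$. The increments across the intervals $[2i-1,2i]$ remain independent with bounded densities. So $t$ is counted with conditional probability at most $(CL^{-d/2})^{q-1}$.

If both tuples are counted, then each $D_{i+1}-D_i$ is within $2L^{-1/2}$ of a deterministic vector. The $D_i$ are independent, and $D_i$ falls in a given ball of radius $2L^{-1/2}$ with probability at most $Ch_i^{-d/2}$. Reveal them outwards from an index $i_0$ that minimizes $h_i$. This shows that the condition on the $D_i$ has probability at most $\prod_{i\neq i_0}Ch_i^{-d/2}$. Each value of $h_i$ arises from at most two values of $t'_i$, so the sum of these products over $t'$ is at most $C^q\Gamma$. Summing over $t$ gives the second bound. The third follows from $P[Z>0]\geq E[Z]^2/E[Z^2]$.
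\end{proof}

We shall use the following cases:
\begin{equation}\label{cases}
\begin{array}{c|cccc}
(d,q)&(2,q)&(3,3)\text{ and }(4,2)&(5,2)&(6,2)\\ \hline
\rule{0pt}{2.6ex}\mu&L&1&L^{-1/2}&L^{-1}\\
\text{upper bound on }\Gamma&L(C\log L)^{q-1}&C\log L&C&C
\end{array}
\end{equation}

\begin{rem}\label{scaling}
Let $0<g\leq\frac1{16}$, $0<\eta\leq1$ and $|v_i|\leq4$. Rescale a time interval of length $2qg$ to $[0,2q]$ by Brownian scaling, and take $w_i=\sqrt g\,v_i$ and $L=\lceil\eta^{-2}g^{-1}\rceil$. If $Z>0$, the interval contains a $g$-separated set of size $q$ whose $i$th slope is within $\eta$ of $v_i$ for each $i$. We call this a \textbf{trial at scale $g$}.
\end{rem}

\begin{defu}
A \textbf{$(g,\delta)$-chain} is a nonempty $g$-separated subset of $[0,1]$, with slopes $s_1,\ldots,s_{k-1}$, such that each term of the sequence $-2\cdot\one,s_1,\ldots,s_{k-1},-\one$ exceeds the preceding term by at least $\delta$ in every coordinate.
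\end{defu}

\begin{prop}\label{low}
With probability at least $\frac12$, for all $a\geq C$ simultaneously there is a $(2^{-a},2^{-a})$-chain with at least $(2\ell)^{-C\ell}\psi_d(a)$ elements, where $\ell=\ell(a)$.
\end{prop}
\begin{proof}
For $d\geq7$ a single point suffices. Otherwise, for large $j$, define
$$
\begin{array}{c|ccccc}
d&2&3&4&5&6\\ \hline
\rule{0pt}{2.6ex}q_j&\lfloor2^j/j^4\rfloor&3&2&2&2\\
\alpha_j&2^j(1-1/j)&2^j-j^3&2^j-j^3&4^j-j^3&8^{\alpha_{j-1}},\ \alpha_1=2
\end{array}
$$
and put $g_j=2^{-\alpha_j}$, $\delta_j=2^{-j^2}$ and $\tau_j=(g_j\delta_j/\alpha_j)^2$. For large $j$ we have $\alpha_j\geq j^2$ and $3q_j\delta_{j+1}\leq\delta_j/8$.

A \emph{cell} is an interval $[h\tau_j,(h+1)\tau_j]\subseteq[0,1]$ with $h$ an integer. For $v\in\frac{\delta_j}8\mathbb Z^d\cap[-3,0]^d$, a \emph{$v$-cluster} is a $g_{j+1}$-separated set of size $q_j$ whose $i$th slope is within $\eta=\delta_{j+1}$ of
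$$v_i=v+(\delta_j/2+3i\eta)\one,\qquad1\leq i<q_j.$$
We claim that, for large $j$, a given cell contains no $v$-cluster with probability at most $\exp(-c\alpha_j^2)$.

Let $d\leq5$. The cell has room for $2^{\alpha_{j+1}-2\alpha_j-O(j^2)}$ disjoint, hence independent, trials at scale $g_{j+1}$. For these, $\log L=\alpha_{j+1}+O(j^2)$ and $\log\log L=O(j)$. By \eqref{cases}, the logarithm of the expected number of successful trials is at least
$$
\begin{array}{ll}
\alpha_{j+1}-2\alpha_j-O(j^2+jq_j)\geq2^j/j^2-O(2^j/j^3)&\text{if }d=2,\\[2pt]
\alpha_{j+1}-2\alpha_j-O(j^2)\geq j^3-O(j^2)&\text{if }d=3,4,\\[2pt]
\frac12\alpha_{j+1}-2\alpha_j-O(j^2)\geq j^3-O(j^2)&\text{if }d=5.
\end{array}
$$
Each of these exceeds $2\log\alpha_j=O(j)$ for large $j$, which proves the claim for $d\leq5$.

For $d=6$ we use many scales at once. Split the cell into $\alpha_j^2$ parts of length $\tau'=\tau_j/\alpha_j^2$. By independence, it suffices to show that each part contains a $v$-cluster with probability at least $c$. At least $\alpha_{j+1}/4$ powers $g$ of $\frac18$ lie in $[g_{j+1},\tau'/4]$. For each of them, place $\lfloor\tau'/(4g)\rfloor$ disjoint trials at scale $g$ in the part. Let $Y$ be the sum of the counts $Z$ of all these trials. By \eqref{cases}, each count satisfies $E[Z]\geq c\eta^2g$ and $E[Z^2]\leq CE[Z]$. Hence
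$$E[Y]\geq c\eta^2\tau'\alpha_{j+1}=2^{(1-o(1))\alpha_j}\geq1.$$
Different trials at the same scale are independent. Consider a pair of times from a trial at scale $g$ and a pair from a trial at scale $g'\leq g/8$. The first pair spans time at least $g$, and the second at most $3g/8$. So, given the increments of $B$ in the second span, the increment over the first span has density at most $Cg^{-3}$. The conditional probability that the first pair is counted is therefore at most $C$ times the unconditional one. It follows that $E[ZZ']\leq CE[Z]E[Z']$ for any two different trials. Thus $E[Y^2]\leq CE[Y]+CE[Y]^2$ and $P[Y>0]\geq c$, which proves the claim.

There are $2^{O(\alpha_j)}$ choices of a cell and a vector $v$. By the Borel--Cantelli lemma and L\'evy's modulus of continuity, there is a large constant $j_0$ such that the following holds with probability at least $\frac12$. For all $j\geq j_0$, every cell contains a $v$-cluster for every $v$, and the oscillation of $B$ on every cell is at most $C\sqrt{\tau_j\log(1/\tau_j)}\leq Cg_j\delta_j/\sqrt{\alpha_j}$.

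On this event we construct a $(g_j,\delta_j)$-chain for each $j\geq j_0$, starting with $\{\frac12\}$. Let $t$ be a point of the $j$th chain and let $s$ be the slope to its left, with $s=-2\cdot\one$ for the first point. Choose $v$ with $|v-s|\leq\delta_j/8$, and replace $t$ by a $v$-cluster in a cell containing $t$. Do this for every $t$. Such cells exist because $\sum_{j\geq j_0}\tau_j<\frac14$.

The gaps between clusters are at least $g_j-2\tau_j\geq g_j/2\geq g_{j+1}$. Each slope between two clusters differs from the corresponding old slope by at most $C(\delta_j/\sqrt{\alpha_j}+\tau_j/g_j)\leq\delta_j/8$. The slopes inside the cluster that replaces $t$ increase by at least $\eta$ at each step, and they lie in $s+[\frac38\delta_j,\frac34\delta_j]^d$. The slope entering the cluster is at most $s+\frac18\delta_j\one$, and the slope leaving it is at least $s+\frac78\delta_j\one$. So the new set is a $(g_{j+1},\delta_{j+1})$-chain, with $q_j$ times as many elements.

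Given a large $a$, let $J$ be maximal with $\alpha_J\leq a$. Since $\delta_J\geq g_J\geq2^{-a}$, we have a $(2^{-a},2^{-a})$-chain of size $\prod_{j_0\leq j<J}q_j$. For $d=2,3,4$ we have $J=\log a+O(1)$, and for $d=5$ we have $J=\frac12\log a+O(1)$. For $d=6$, the inequality $4\alpha_{j+1}\leq2^{4\alpha_j}$ gives $J\geq\log^*a-C$. The size is therefore at least $c\psi_d(a)$ for $d\geq3$, and at least $2^{J^2/2-CJ\log J}$ for $d=2$.
\end{proof}

\section{Monotone likelihood ratio}\label{mlr}

We now transfer the results of the previous section to admissible partitions. The cut points at distance about $T$ from an end of the state space form one Brownian problem. There are about $\log n$ such scales $T$, which produces an additional factor $\log n$. In this section $n$ is large, $\psi=\psi_d(\log n)$ and $\ell=\ell(\log n)$.

\begin{lem}\label{upper}
$E[K_{m,n}]\leq(2\ell)^{C\ell}\psi\log n$.
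\end{lem}
\begin{proof}
For a power of two $T\leq n$, let $V_T$ be the largest number of cut points that an admissible partition has in $U=[T,2T)\cap[0,\frac{n+1}2]$. We shall show that
\begin{equation}\label{tail}
P\big[V_T>(\Lambda\ell)^{C\ell}\psi\big]\leq C2^{-\Lambda}\quad\text{for all }\Lambda\geq2.
\end{equation}
Summing over integers $\Lambda$ then gives $E[V_T]\leq(2\ell)^{C\ell}\psi$. Reversing both the order of the states and the order of the points preserves admissibility, so the right half of the state space obeys the same bound. The lemma follows by summing over $T$ and over the $m!$ orders of the points.

Since $V_T\leq T$, in proving \eqref{tail} we may assume that $T$ is large and that $\Lambda^d\leq T^{0.01}$. Put $\sigma=\Lambda/\sqrt T$, and call an interval $I$ \emph{flat} if $|\rho(I)|\leq\sigma$. Put $\beta=0.4$ if $d=2$ and $\beta=0.55$ if $d\geq3$, and call $I$ \emph{long} if $|I|\geq T^\beta$. Each of the following events fails with probability at most $C2^{-\Lambda}$.
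\begin{enumerate}
\item[(1)] The intervals $[0,s)$ and $[s,n+1)$ are flat for all integers $s\in U$.
\item[(2)] $G_i(I)\leq2|I|+T^{0.55}$ for all $i$ and all intervals $I\subseteq[T,2T)$, and $|S(t)-W(t)|\leq T^{0.05}$ for all integers $t\leq2T$.
\item[(3)] Among any $k\geq20+\Lambda$ consecutive adjacent flat intervals in $[T,2T)$, more than $k/100$ are long.
\end{enumerate}
For (1), use \eqref{rho}. Outside an event of probability $Ce^{-cT}$, the denominators are at least $T/2$ and $(n+1)/4$, respectively. By the maximal form of Bernstein's inequality, outside an event of probability $Ce^{-c\Lambda^2}$ the numerators are at most $\Lambda\sqrt T/2$ and $\Lambda\sqrt n/4$ in absolute value. By Chernoff's bound and \eqref{kmt}, event (2) fails with probability at most $C\exp(-cT^{0.05})$.

For (3), note that if $|I|=g$, then the variables $\log G_i(I)$ are independent and have densities at most $Cg^ge^{-g}/(g-1)!\leq C\sqrt g$. So $I$ is flat with probability at most $(C\sigma\sqrt g)^d$. The sum of this bound over $g\leq T$ is at most $C\Lambda^dT$. Its sum over $g<T^\beta$ is at most $C\Lambda^dT^{\beta-d(1-\beta)/2}\leq C\Lambda^dT^{-1/8}$. Disjoint intervals are independent. Choosing the starting point and which intervals are long, we find that the expected number of sequences of $k$ intervals violating (3) is at most
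$$T\,2^k(C\Lambda^d)^k\,T^{0.01k-0.99k/8}\leq T^{1-k/10}\leq2^{-k}.$$
The sum over $k\geq20+\Lambda$ is at most $2^{-\Lambda}$.

Assume (1)--(3) and take an admissible partition. If $I=[s,t)$ is one of its blocks, then $\rho([0,s))\leq\rho(I)\leq\rho([s,n+1))$ in every coordinate whenever $s>0$. By (1), all blocks between cut points in $U$ are flat, and hence so are their consecutive unions. By \eqref{rho} and (2), any two cut points $s,t\in U$ satisfy
$$|W(t)-W(s)|\leq\sigma\big(2|t-s|+T^{0.55}\big)+2T^{0.05}.$$
Put $B(u)=T^{-1/2}(W(T+Tu)-W(T))$. Let $A$ consist of the numbers $(t-T)/T$, where $t$ is the right endpoint of a long block with both endpoints in $U$. Then $A$ is $2^{-a}$-separated with $a=(1-\beta)\log T\leq\log n$, and
$$|B(u)-B(u')|\leq2\Lambda\big(|u-u'|+T^{-0.45}\big)\quad\text{for all }u,u'\in A.$$
If $d\geq3$, then $T^{-0.45}=2^{-a}$, so $A$ is $4\Lambda$-Lipschitz and Proposition \ref{up3} applies. If $d=2$, then $T^{-0.45}=2^{-3a/4}$ and Proposition \ref{up2} applies. Outside a further event of probability $C2^{-\Lambda}$, which does not depend on the partition, we get $|A|\leq(\Lambda\ell)^{C\ell}\psi$. By (3), the partition has at most $21+\Lambda+100|A|$ cut points in $U$. This proves \eqref{tail}.
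\end{proof}

For the opposite inequality we join chains from many scales.

\begin{lem}\label{lower}
With probability tending to $1$, there is an admissible partition with at least $(2\ell)^{-C\ell}\psi\log n$ blocks.
\end{lem}
\begin{proof}
Choose a constant $H\geq1$ such that, with positive probability, the event of Proposition \ref{low} holds and $|B|\leq H$ on $[0,1]$. Call $T>0$ \emph{good} if $B(u)=T^{-1/2}(W(T+Tu)-W(T))$ has these two properties and $T^{-1/2}W(T)\in[-11H,-10H]^d$. By independence of increments, this has a positive probability that does not depend on $T$.

Let $R=(48H)^2$. The scaling $W(t)\mapsto R^{-1/2}W(Rt)$ preserves the law of $W$ and is ergodic, being a time shift of the stationary Ornstein--Uhlenbeck process $e^{-x/2}W(e^x)$. By the ergodic theorem, with probability tending to $1$ at least $c\log n$ powers of $R$ in $[n^{1/4},n^{1/2}]$ are good.

Put $\epsilon=n^{-1/100}$. For each of these good powers $T$, take the $(\epsilon,\epsilon)$-chain of Proposition \ref{low} and map it into $[T,2T]$ by $u\mapsto T+Tu$. Together with $0$ and $n+1$, these times divide $[0,n+1]$ into at least $(2\ell)^{-C\ell}\psi\log n$ intervals. Say that an interval has scale $T$ if its right endpoint belongs to the chain in $[T,2T]$. Only the last interval has no scale.

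We check that the slopes of $W$ increase. Inside the chain of scale $T$ they lie in $T^{-1/2}[-2,-1]^d$ and increase by at least $\epsilon T^{-1/2}$ at each step. On $[T,2T]$ every coordinate of $W$ lies between $-12H\sqrt T$ and $-9H\sqrt T$. The first interval of scale $T$ starts at $0$ or in a chain of scale at most $T/R$. So its length is between $T/2$ and $2T$, its increment lies in $\sqrt T[-12H,-8H]^d$, and its slope lies in $T^{-1/2}[-24H,-4H]^d$. In every coordinate, this slope is smaller by at least $2T^{-1/2}$ than the other slopes of scale $T$. By the choice of $R$, it is larger by at least $\frac12T_0^{-1/2}$ than all slopes of any earlier scale $T_0$.

Now round all the times down to integers. By \eqref{kmt} and Bernstein's inequality, with probability tending to $1$ we have $|S(\lfloor t\rfloor)-W(t)|\leq C\log n$ for all real $t\in[0,n+1]$, and $|G_i(I)-|I||\leq C\sqrt{|I|\log n}$ for all $i$ and all intervals $I$ of at least $n^{1/5}$ states. An interval of scale $T$ has length at least $\epsilon T$. By \eqref{rho}, the value of $\rho$ on the rounded interval differs from the slope of $W$ by at most
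$$\frac{C\log n}{\epsilon T}+\frac C{\sqrt T}\sqrt{\frac{\log n}{\epsilon T}}\leq n^{-0.1}T^{-1/2}.$$
This is negligible compared with the increases found above. So $\rho$ increases along all blocks but the last, and its coordinates on these blocks are at most $-\frac12n^{-1/4}$. The last block has length at least $n/2$, so $|\rho|\leq n^{-1/3}$ on it with probability tending to $1$, by \eqref{rho} and Kolmogorov's inequality. Hence the partition is admissible.
\end{proof}

\begin{theorem}\label{main}
Let $K_{m,n}$ be the largest number of blocks of adjacent states for which $m$ independent uniform points on $\Delta^n$ become pairwise MLR comparable, and let $n\to\infty$ with $m$ fixed.
\begin{enumerate}
\item[(1)] For $m=3$ there is a constant $C$ such that, with probability tending to $1$,
$$\Big|\log K_{3,n}-\tfrac12(\log\log n)^2\Big|\leq C\log\log n\cdot\log\log\log n.$$
\item[(2)] For $m\geq4$ there are constants $c,C>0$, depending on $m$, such that $P[K_{m,n}\geq c\varphi_m(n)]\to1$ and $E[K_{m,n}]\leq C\varphi_m(n)$ for large $n$, where
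$$\varphi_m(n)=\begin{cases}(\log n)^{\log6},&m=4,\\(\log n)^2,&m=5,\\(\log n)^{3/2},&m=6,\\2^{\log^*n}\log n,&m=7,\\\log n,&m\geq8.\end{cases}$$
\end{enumerate}
The lower bounds hold even if the order of the merged points is prescribed in advance.
\end{theorem}
\begin{proof}
For $m\geq4$ we have $\ell=1$, and $\psi\log n$ equals $\varphi_m(n)$, or $\frac12\varphi_m(n)$ when $m=7$. So (2) follows from Lemmas \ref{upper} and \ref{lower}.

For $m=3$ we have $\ell=\log\log n$ and $\log(\psi\log n)=\frac12\ell^2+\ell$. Lemma \ref{lower} gives the lower bound in (1). By Markov's inequality, $K_{3,n}$ exceeds $(2\ell)^\ell$ times the bound of Lemma \ref{upper} with probability at most $(2\ell)^{-\ell}$, which tends to $0$. This gives the upper bound. The last assertion holds because Lemma \ref{lower} produces the order $X_0\leq_r\cdots\leq_rX_d$.
\end{proof}

\end{document}
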